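# The exact cost of type I error by implication in multiple regulation testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor in a study of $M$ outcomes is often of interest only if it is associated with at least $k$ of them. Agniel, Liao and Cai proposed gaining power in this setting by holding the $k-1$ largest statistics out of a stepdown test and rejecting their hypotheses whenever another hypothesis is rejected. We ask what this does to the familywise error rate when every step is correctly calibrated at level $\alpha$. If the marginal tests share a critical value, $1<k<M$ and $\alpha\le1/3$, the worst-case rate is exactly
$$\Big(3-\frac1{\min(k-1,\,M-k)}\Big)\alpha .$$
Inflation already occurs for four two-sided normal statistics, and the rate can approach one when the device is applied to many predictors at once. We then give a test that controls the error rate under any dependence, by capping the critical values at the steps that would have been skipped. For continuous statistics, this test contains every valid improvement of the ordinary stepdown test that reports either no associations or at least $k$.

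## 1 Introduction

Genetic studies increasingly look for variants that act on several phenotypes, because such variants point to mechanisms shared between diseases [12]. An investigator with this aim wants to know whether a predictor is associated with at least $k$ outcomes, and also which outcomes they are. Partial conjunction tests [2] address the first question, and recent procedures for pleiotropy, such as that of Biswas, Chatterjee and Wang [3], bound the number of associated traits from below. The second question requires strong control of the familywise error rate (FWER) over the individual outcomes. Stepdown tests provide such control [7], and with a joint reference distribution they adapt to dependence among the outcomes [8, 13]. They do not, however, exploit the fact that fewer than $k$ rejections would be of no use.

The sparse multiple regulation test (SMRT) of Agniel, Liao and Cai [1] does exploit it. It starts the stepdown test at the $k$th largest statistic, and a rejection there carries the $k-1$ larger statistics with it. Those authors observe that this creates a new way to go wrong, which they call *type I error by implication*. They show that its probability vanishes at a fixed parameter value as the sample size grows, since their sparse estimator eventually sets every null statistic to zero. That argument gives no bound when the null statistics are not degenerate, as in a finite sample or with unregularized estimates.

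General theory does not supply a bound either. The sequential rejection principle [5] requires each step to be justified by the rejections made before it, whereas here the first step relies on rejections that it has yet to justify. Work on $k$-out-of-$n$ gatekeeping [14] concerns passing significance levels to a later family. Work on the $k$-FWER [9] tolerates $k-1$ false rejections, and we tolerate none. To our knowledge, the error rate of the hold-out test has not been determined.

We determine its worst case for every $k$ and $M$. The test can fail even with an exact reference distribution. Nevertheless, when the marginal tests share a critical value, its FWER stays below $3\alpha$ however many statistics are held out. The proof rests on a quadratic inequality comparing nested and intersecting pairs of sets. We also find how much of the intended gain in power can be kept with FWER at most $\alpha$.

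Section 2 reviews the testing procedure. Section 3 gives its worst-case error rate and examples with identically distributed and normal statistics. Section 4 presents the corrected test and treats several predictors. Section 5 discusses limitations and open questions. All proofs are in the appendices.

## 2 Overview of multiple regulation testing

### 2.1 Testing a single predictor

Fix a predictor and a level $\alpha\in(0,1)$. Let $H_m$ state that the predictor is unassociated with outcome $m$, and let $t_m$ be a real statistic whose large values are evidence against $H_m$. Write $t=(t_1,\dots,t_M)$, and let $N$ index the true hypotheses. The FWER is the probability of rejecting at least one member of $N$.

A *reference distribution* is a law $Q$ for $t$. It assigns to each nonempty $\Omega\subset\{1,\dots,M\}$ the critical value
$$c(\Omega)=\inf\Big\{u:\ Q\big(\max_{m\in\Omega}t_m>u\big)\le\alpha\Big\},$$
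which is nondecreasing in $\Omega$. We treat $Q$ as fixed. The requirement in [1] that each step control its own type I error is
$$P\Big(\max_{m\in J}t_m>c(J)\Big)\le\alpha\qquad\text{for every nonempty }J\subset N, \tag{1}$$
where $P$ is the true law of $t$.

We call $Q$ *exact* for $(P,N)$ if $(t_m)_{m\in N}$ has the same law under $P$ and $Q$. This implies (1) and leaves the other statistics unrestricted. Our upper bounds use only (1), and all our counterexamples have an exact reference distribution.

Order the statistics as $t_{r_1}\ge\dots\ge t_{r_M}$, breaking ties by index, and put $\Omega_j=\{r_j,\dots,r_M\}$. Step $j$ *passes* if $t_{r_j}>c(\Omega_j)$. The ordinary stepdown test [8, 13] performs steps $1,2,\dots$, rejects $H_{r_j}$ when step $j$ passes, and stops at the first failure. Under (1) its FWER is at most $\alpha$.

### 2.2 Holding out the largest statistics

The *hold-out test* of [1] begins at step $k$. If that step fails, nothing is rejected. If it passes, $H_{r_1},\dots,H_{r_k}$ are all rejected, and the ordinary test continues from step $k+1$.

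Some comparability between the statistics is needed, since a statistic on a large scale could otherwise be rejected by implication almost always. Define
$$c_0=\min_{1\le m\le M}c(\{m\}),\qquad \gamma=\max_{m\in N}P(t_m>c_0).$$
We call $Q$ *balanced* if $c(\{m\})$ is the same for all $m$. This holds in particular when the marginal reference distributions are identical. For balanced $Q$, condition (1) gives $\gamma\le\alpha$.

The extreme values of $k$ are simple. For $k=1$ nothing is held out. For $k=M$ any rejection requires every statistic to exceed $c_0$, so the FWER is at most $\gamma$.

## 3 Type I error by implication

### 3.1 The worst-case error rate

Our main result covers all remaining values of $k$.

**Theorem 1.** *Let $1<k<M$ and $q=\min(k-1,M-k)$.*

*(a) Under (1), the hold-out test satisfies*
$$\mathrm{FWER}\le\gamma+\Big(2-\frac1q\Big)\alpha. \tag{2}$$
*In particular, $\mathrm{FWER}\le(3-1/q)\alpha$ when $Q$ is balanced.*

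*(b) For every $\gamma\ge\alpha$ for which the right side of (2) is at most one, equality holds for some $(P,N)$ and some exact $Q$. When $\gamma=\alpha$, this $Q$ can be chosen balanced, with every marginal test of size exactly $\alpha$.*

At $\alpha=0.05$ with four outcomes, the setting studied in [1], the balanced worst case is $0.10$ for both $k=2$ and $k=3$. It is $0.125$ for $M=5$ and $k=3$, and it tends to $0.15$ as $k$ and $M-k$ grow.

The inflation arises because holding out a null statistic removes it from the set that determines the critical value. A false hypothesis takes its place. If that hypothesis is strongly dependent on the remaining ones under $Q$, it adds little multiplicity, and the threshold drops. Different sets of held-out nulls produce different thresholds, and the resulting errors accumulate.

A union bound over the held-out statistics would grow linearly in $k$. Appendix B shows instead that a single null outcome is involved in all of the errors, apart from an event of probability at most $(2-1/q)\alpha$. That outcome accounts for the term $\gamma$ in (2).

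### 3.2 Identically distributed statistics

The example attaining (2) has marginal distributions that differ above their common critical value. Converting the statistics to a common continuous scale removes only a small part of the possible inflation.

**Proposition 1.** *Let $n\ge2$, $M=n^2$, $k=n^2-n+1$ and $\alpha\le1/3$. There is an exact $Q$ with uniform marginals for which the hold-out test has*
$$\mathrm{FWER}\ge\Big(\frac n{n-1}\Big)^{n-1}\alpha .$$

For $M=4$ and $k=3$ this attains the bound $2\alpha$. Letting $n\to\infty$ shows that, for identical continuous marginals, the largest inflation factor over all $k$ and $M$ lies between $e$ and $3$.

### 3.3 Normal statistics

The failure also occurs in an ordinary location model. Let $t_m=|Z_m+\mu_m|$, where $Z$ is a centered normal vector with a known correlation matrix. Let $H_m$ state that $\mu_m=0$, and let $Q$ be the law of $(|Z_m|)_m$. This reference distribution is exact for every $\mu$.

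**Proposition 2.** *Take $M=4$ and $k=2$, with $Z_1$ independent of $Z_2=Z_3=Z_4$. Let $z$ and $z'$ be the $1-\alpha$ quantiles of $|Z_1|$ and $\max(|Z_1|,|Z_2|)$. At $\mu=(0,0,z,-z)$, the hold-out test has*
$$\mathrm{FWER}=\alpha+P\big(z+|Z_2|<|Z_1|\le z'\big)>\alpha .$$
*The strict inequality also holds for some nonsingular correlation matrices.*

At $\alpha=0.05$ the displayed value is about $0.052$. The excess is small, but it shows that normality and exact calibration together do not make the test valid.

## 4 Testing with capped critical values

### 4.1 Properties of the capped test

Put $d=M-k+1$. Any $k$ rejections must include a member of any given set of $d$ hypotheses. A test that never makes between one and $k-1$ rejections therefore needs to guard against only $d$ nulls at a time. This suggests the capped critical values
$$\bar c(\Omega)=\max\{c(J):\ J\subset\Omega,\ 1\le|J|\le d\}. \tag{3}$$
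The *capped test* runs the stepdown procedure from step one, with $\bar c$ in place of $c$. It reports its rejections if there are at least $k$, and otherwise reports none.

The cap resembles Shaffer's [10] reduction of Holm's multiplicities under logical constraints, although here it comes from the reporting rule. Maxima of critical values over subsets also appear in [9].

Write $R^{\rm cap}$ and $R^{\rm hold}$ for the rejection sets of the capped and hold-out tests. Write $R^{\rm ord}$ for that of the ordinary stepdown test, replaced by the empty set when it has fewer than $k$ members.

**Theorem 2.** *Let $1\le k\le M$.*

*(a) Under (1), the capped test has $\mathrm{FWER}\le\alpha$.*

*(b) Always $R^{\rm ord}\subset R^{\rm cap}\subset R^{\rm hold}$, and $R^{\rm cap}=R^{\rm hold}$ whenever $R^{\rm cap}$ is nonempty. If $c(J)$ is the same for all $J$ of size $d$, the capped and hold-out tests are identical.*

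*(c) Suppose $Q$ has continuous marginals. Let $R(t)$ be any measurable procedure that rejects either no hypotheses or at least $k$, always contains $R^{\rm ord}(t)$, and has $\mathrm{FWER}\le\alpha$ for every $(P,N)$ for which $Q$ is exact. Then $R(t)\subset R^{\rm cap}(t)$ for $Q$-almost every $t$.*

Part (c) says that the valid improvements of the ordinary test have a largest member. The competing procedures need not be monotone or stepwise. The proof, in appendix D, uses the familiar device of exhausting the level by making the false hypotheses highly significant; see [4, 6] for related optimality results.

As an illustration, take four independent two-sided normal statistics, $k=3$ and $\alpha=0.05$. The ordinary test needs the three largest statistics to exceed $2.49$, $2.39$ and $2.24$, respectively. The capped test needs only that all three exceed $2.24$.

### 4.2 Choosing a reference distribution

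By Theorem 2(b), the hold-out test is valid whenever (1) holds and the critical values depend only on the number of hypotheses. For Bonferroni critical values, it rejects first when the $k$th smallest $p$-value is below $\alpha/d$, which is the partial conjunction threshold of [2].

The permutation scheme in [1] permutes each outcome separately, and the resulting loss of correlation is presented there as a drawback. It also offers protection. If $Q$ has independent coordinates with a common marginal distribution, then $c(J)$ depends only on $|J|$. For two-sided normal statistics, these critical values satisfy (1) under every correlation matrix, by Šidák's inequality $P(\max_{m\in J}|Z_m|\le u)\ge\prod_{m\in J}P(|Z_m|\le u)$ [11]. In that model the hold-out test is therefore valid with the independence reference, although it can be invalid with the exact one.

### 4.3 Extending FWER control to all predictors

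With $p$ predictors, an appendix of [1] proposes holding out the $k-1$ largest statistics of every predictor and running one stepdown test on the rest. Any rejection for a predictor then implies the rejection of its held-out hypotheses. No analogue of Theorem 1 holds for this version.

**Proposition 3.** *For any $2\le k\le M$ and any $p$, there is an exact reference distribution with uniform marginals for which this procedure has $\mathrm{FWER}=1-(1-\alpha)^p$.*

The capped test does extend. In (3), maximize over the nonempty sets $J\subset\Omega$ containing at most $d$ hypotheses of each predictor. Run the stepdown test on all $pM$ statistics, and report rejections only for predictors that have at least $k$. Parts (a) and (c) of Theorem 2 continue to hold, with the reporting rule applied to each predictor. Appendix D proves them in this generality.

## 5 Discussion

For one predictor and a balanced reference distribution, rejecting by implication can multiply the FWER by $3-1/\min(k-1,M-k)$ and by no more. For many predictors it can destroy error control. Checking the held-out statistics against the capped critical values restores control in both settings. For one predictor this requires the $\binom M{k-1}$ critical values of sets of size $d$, which can all be computed from one collection of reference draws.

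These findings do not contradict the fixed-parameter asymptotics of [1]. They concern the testing stage, given a reference distribution satisfying (1). We have not studied how accurately permutation or resampling achieves (1) for the regularized estimator.

Two questions remain open. We have not determined the sharp inflation factor for identical continuous marginals, beyond placing it between $e$ and $3$, or for normal location models, where it may be much smaller. Also, Theorem 2(c) leaves the non-null statistics unrestricted, so further gains may be possible in a parametric model.

## Appendix A. Two inequalities for families of sets

Let $N$ be a finite set and $\lambda$ Lebesgue measure. A *family* is a function from a bounded interval to the nonempty subsets of $N$ that is constant on each of finitely many half-open steps.

### A.1 Nested and intersecting pairs

For families $f$ and $g$, define

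- $f_m=\lambda\{y:m\in f(y)\}$, and likewise $g_m$;
- $\mathcal C(f)$, the area of the pairs $y'<y$ for which one of $f(y')$ and $f(y)$ contains the other;
- $\mathcal X(f,g)$, the area of the pairs $(y,x)$ with $f(y)\cap g(x)\ne\emptyset$.

These quantities are unchanged when the steps are rearranged.

**Lemma 1.**
$$\mathcal C(f)+\mathcal C(g)-\mathcal X(f,g)\le\frac12\sum_{m\in N}(f_m-g_m)^2 .$$

*Proof.* First suppose $f_m=g_m$ for all $m$. Arrange both families in order of nonincreasing cardinality, and put
$$\rho(y)=\lambda\{y'<y:f(y')\supset f(y)\},\qquad \sigma(x)=\lambda\{x'<x:g(x')\supset g(x)\}.$$
Then $\mathcal C(f)=\int\rho$ and $\mathcal C(g)=\int\sigma$.

Fix $y$, choose $m\in f(y)$, and let $\Gamma=\{x:m\in g(x)\}$. We have $\rho(y)\le f_m=\lambda(\Gamma)$. For $x\in\Gamma$, we also have $\sigma(x)\le\lambda\{x'\in\Gamma:x'<x\}$. The points of $\Gamma$ at which this last measure is less than $\rho(y)$ form a set of measure $\rho(y)$. At each such point, $\sigma(x)<\rho(y)$ and $g(x)$ meets $f(y)$.

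Integrating over $y$ shows that the intersecting pairs with $\sigma(x)<\rho(y)$ have area at least $\mathcal C(f)$. By symmetry, those with $\rho(y)<\sigma(x)$ have area at least $\mathcal C(g)$. The two sets of pairs are disjoint, which proves the lemma in this case.

In general, suppose $\delta=f_m-g_m>0$, and append to $g$ a step of length $\delta$ with value $\{m\}$. This increases $\mathcal C(g)$ by $\delta g_m+\delta^2/2$ and $\mathcal X(f,g)$ by $\delta f_m$. The left side of the inequality thus decreases by exactly $\delta^2/2$, and the totals for the other indices are unchanged. If $f_m<g_m$, append to $f$ instead. Doing this for every $m$ reduces the claim to the first case. ∎

### A.2 An index common to most sets

**Lemma 2.** *Let $S$ be a family on $[0,L)$, $L>0$, such that*
$$\lambda\{y<x:S(y)\not\subset S(x)\}\le\alpha\qquad\text{for every }x. \tag{4}$$
*Let $q\ge1$ be an integer. Suppose that $|S(x)|\le q$ for all $x$, or that $|N\setminus S(x)|\le q$ for all $x$. Then some $m\in N$ satisfies*
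$$K_m:=\lambda\{x:m\notin S(x)\}\le(2-1/q)\alpha .$$

*Proof.* Rescale so that $\alpha=1$. If the conclusion fails, there is a number $G$ with
$$2-1/q<G\le2,\qquad K_m\ge G\quad\text{for all }m\in N. \tag{5}$$
In particular $G>1$. We make three modifications, each preserving (4) and (5), and then obtain a contradiction by counting pairs.

*Step 1: reduce to $q+1$ indices.* Suppose $|N|>q+1$. If the complements have size at most $q$, intersect every set with one fixed subset of $N$ of size $q+1$. The sets remain nonempty, inclusions are preserved, and the remaining $K_m$ are unchanged.

If instead the sets have size at most $q$, let $W$ be the value on the last step. Identify all indices outside $W$ with one new index, which preserves inclusions. Then append a step of length two with value $W$. The appended points satisfy (4), because the points of the former last step did. The values $K_m$ for $m\in W$ are unchanged, and the new index has $K_m\ge2$.

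Thus we may assume $|N|\le q+1$. Also $|N|\ge2$, since the sets are nonempty and every index is omitted somewhere. Decreasing $q$ preserves (5), so we may take $N=\{0,1,\dots,q\}$. The assumptions on set sizes are not needed again.

*Step 2: begin with singletons.* Since $K_0>1$, there is a $\tau$ with $\lambda\{x<\tau:0\notin S(x)\}=1$. Rearrange $[0,\tau)$ so that these points come first, and replace each of their sets by one of its singleton subsets. Replace the other sets in $[0,\tau)$, all of which contain $0$, by $\{0\}$.

For $x<\tau$, only points of $[0,1)$ contribute to (4). For $x\ge\tau$, the earlier sets have only been shrunk and rearranged. So (4) still holds, and no $K_m$ has decreased. Put
$$\pi_m=\lambda\{x<1:S(x)=\{m\}\}.$$
Then $\pi_0=0$ and $\sum_m\pi_m=1$. Hence $\max_m\pi_m\ge1/q$ and $\sum_m\pi_m^2\ge1/q$.

*Step 3: equalize the $K_m$.* For each $m$, choose $\tau_m$ with $\lambda\{x<\tau_m:m\notin S(x)\}=G$, and add $m$ to every $S(x)$ with $x\ge\tau_m$. This preserves each inclusion $S(y)\subset S(x)$ with $y<x$. Next delete all steps with value $N$ and close the gaps. Neither operation affects $[0,1)$, and now $K_m=G$ for every $m$.

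Let $L$ denote the new length. Every index is present on a set of measure $\eta=L-G$. The last step omits some index, so (4), applied on that step, gives $\eta\le1$. Also $\eta\ge\max_m\pi_m\ge1/q$. Define
$$\varepsilon=2-G\in[0,1/q),\qquad h=L-2=\eta-\varepsilon .$$
Then $h>0$ and $1-h\ge\varepsilon$.

*Step 4: count pairs.* Let $I$ be the area of the pairs $1\le y<x<L$ with $S(y)\not\subset S(x)$. For $x\ge1$, the interval $[0,1)$ contributes $1-\sum_{m\in S(x)}\pi_m$ to (4). The interval $[1,x)$ therefore contributes at most $\sum_{m\in S(x)}\pi_m$. Integrating over $x\in[1,L)$ gives
$$I\le\sum_m\pi_m(\eta-\pi_m)=h+\varepsilon-\sum_m\pi_m^2. \tag{6}$$

For a lower bound, let $f=S$ on $[1,2)$ and $g=N\setminus S$ on $[2,L)$. Both are families, because no $S(x)$ equals $N$. They satisfy
$$f_m-g_m=(\eta-\pi_m)-h=\varepsilon-\pi_m .$$
Pairs within $[1,2)$ contribute at least $1/2-\mathcal C(f)$ to $I$. Pairs within $[2,L)$ contribute at least $h^2/2-\mathcal C(g)$. Pairs with one point in each interval contribute exactly $\mathcal X(f,g)$. Lemma 1 now gives
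$$2I\ge1+h^2-\sum_m(\varepsilon-\pi_m)^2=1+h^2-(q+1)\varepsilon^2+2\varepsilon-\sum_m\pi_m^2. \tag{7}$$

Combining (6) and (7),
$$(1-h)^2+\sum_m\pi_m^2\le(q+1)\varepsilon^2 .$$
The left side is at least $\varepsilon^2+1/q$. Hence $\varepsilon\ge1/q$, a contradiction. ∎

## Appendix B. Proof of the worst-case error rate

### B.1 The upper bound

Let $\mathcal E$ be the event that the hold-out test rejects a true hypothesis, and assume $P(\mathcal E)>0$. On $\mathcal E$, let $j$ be the first position with $r_j\in N$. The rejections form an initial segment of the ordering, so $H_{r_j}$ is rejected. Attach to the observation a set $S$ and a threshold $u$ as follows.

- If $j\ge k$, take $S=\{r_j\}$ and $u=c(\Omega_j)$.
- If $j<k$ and $q=k-1$, take $S=N\cap\{r_1,\dots,r_{k-1}\}$ and $u=c(\Omega_k)$.
- If $j<k$ and $q<k-1$, take $S=N\cap\{r_1,\dots,r_k\}$ and $u=c(\Omega_k)$.

In every case $S$ is a nonempty subset of $N$, and
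$$t_m>u\ge c_0\qquad\text{for all }m\in S. \tag{8}$$
The threshold is the critical value of a set containing $N\setminus S$. By (1) and the monotonicity of $c$, each possible value $(S,u)$, regarded as fixed, satisfies
$$P\big(t_m>u\text{ for some }m\in N\setminus S\big)\le\alpha. \tag{9}$$
If $q=k-1$, then always $|S|\le q$. Otherwise $q=M-k$ and $N\setminus S\subset\{r_{k+1},\dots,r_M\}$, so always $|N\setminus S|\le q$.

The finitely many values of $(S,u)$ partition $\mathcal E$ into cells. List the cells in order of nonincreasing $u$. Represent them as consecutive steps in $[0,P(\mathcal E))$, giving each step the probability of its cell as length and the set $S$ as value.

Fix a cell $(S,u)$. On an earlier cell $(S',u')$ with $S'\not\subset S$, (8) gives $t_m>u'\ge u$ for some $m\in N\setminus S$. By (9), all such cells together have probability at most $\alpha$. Thus (4) holds, and Lemma 2 provides a fixed $m\in N$ with
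$$P(\mathcal E,\ m\notin S)\le(2-1/q)\alpha .$$
By (8), $P(\mathcal E,\ m\in S)\le P(t_m>c_0)\le\gamma$. Adding the two bounds proves Theorem 1(a). ∎

### B.2 Attaining the bound

Label the true hypotheses $0,1,\dots,q$. The other $M-q-1\ge k-1$ hypotheses are false. Take disjoint events $A_1,\dots,A_q,B,C$, and define the null statistics by the following table.

| Event | Probability | Nonzero null statistics |
|---|---|---|
| $A_i$, $1\le i\le q$ | $\alpha/q$ | $t_i=3$ |
| $B$ | $\alpha$ | $t_0=2$ |
| $C$ | $\gamma-\alpha/q$ | $t_1=\dots=t_q=1$ |

Outside these events all null statistics are zero. Under $Q$, every other statistic equals $1/2$ on $B$ and zero elsewhere. Under $P$, every other statistic equals $\frac34\max_{m\in N}t_m$. The reference distribution is exact, and
$$0\le c(\Omega)\le2\ \text{ always},\qquad c(\Omega)\le1\ \text{ if }0\notin\Omega,\qquad c(\Omega)=0\ \text{ if }\Omega\cap\{1,\dots,q\}=\emptyset .$$

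On each event in the table, the nonzero null statistics are the largest statistics, and there are at most $k-1$ of them. They are therefore held out, and $r_k$ indexes a false hypothesis. Step $k$ passes in each case:

- on $A_i$, $t_{r_k}=9/4>2\ge c(\Omega_k)$;
- on $B$, $t_{r_k}=3/2>1\ge c(\Omega_k)$;
- on $C$, $t_{r_k}=3/4>0=c(\Omega_k)$.

Elsewhere nothing is rejected. Hence $\mathrm{FWER}=\alpha+\alpha+\gamma-\alpha/q$.

Finally, $c_0=0$ and $\max_{m\in N}P(t_m>0)=\gamma$, as required. When $\gamma=\alpha$, every statistic is positive with $Q$-probability exactly $\alpha$, so every marginal critical value is zero. This proves Theorem 1(b). ∎

## Appendix C. Justification of the examples

### C.1 Identically distributed statistics

Place $n$ true hypotheses on a cycle. For $1\le j\le n-1$, put $U_j=\alpha\{n/(n-1)\}^j$. Let $w_1=U_1$ and $w_j=U_j-U_{j-1}$ for $j>1$. Summing a geometric series gives
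$$\sum_{i=1}^jw_i\Big(1-\frac{j-i+1}n\Big)=U_j-\frac1n\sum_{i=1}^jU_i=\alpha. \tag{10}$$
Set $\tau_0=0$ and $\tau_j=n^{-1}\sum_{i\le j}iw_i$. Equation (10) with $j=n-1$ shows that $\tau_{n-1}=\alpha$.

With probability $w_j$, select an arc $S$ of $j$ consecutive hypotheses with a uniformly random starting point. Give its members a common value $v_m=v$, drawn uniformly from $(\tau_{j-1},\tau_j)$. With the remaining probability $1-U_{n-1}>0$, select no arc. Draw all unassigned $v_m$ independently and uniformly from $(\alpha,1)$. A given index belongs to a selected arc of length $j$ with probability $jw_j/n=\tau_j-\tau_{j-1}$. Hence each null statistic $t_m=1-v_m$ is uniform on $(0,1)$.

Attach $n-1$ false hypotheses to each true one, giving $k-1$ false hypotheses in all. Under $Q$, each false statistic is a copy of the null statistic to which it is attached. Under $P$, when an arc $S$ of length $j$ is selected, choose a true hypothesis outside $S$. Give $j$ of its attached hypotheses the statistic $1-(v+\tau_j)/2$. In all other cases set the false statistics to one.

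When $S$ is selected, the held-out set consists of $S$ and the $k-1-j$ statistics equal to one. Thus $t_{r_k}>1-\tau_j$, and $\Omega_k$ consists of $N\setminus S$ and $j$ hypotheses attached to one of its members. Under $Q$, the maximum over this set exceeds $1-\tau_j$ exactly when an arc of length at most $j$ is selected that is not contained in $S$. There are $j-i+1$ arcs of length $i$ inside $S$, so by (10) this has probability $\alpha$.

It follows that $c(\Omega_k)\le1-\tau_j$, and the members of $S$ are rejected. The FWER is therefore at least $U_{n-1}$, proving Proposition 1. ∎

### C.2 Normal statistics

Here $N=\{1,2\}$. We have $c(\{2,3,4\})=z$, and $c(\Omega)=z'$ whenever $\Omega\supset\{1,2\}$. Put $t_+=\max(t_3,t_4)=|Z_2|+z$. Almost surely $t_+$ exceeds both $t_2$ and $z$, and there are no ties.

If $t_1>t_+$, then $H_1$ is held out and $\Omega_2=\{2,3,4\}$. Step two passes, so an error occurs.

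If $t_1<t_+$, then a false hypothesis is held out. Every step up to and including the first one involving a true hypothesis uses the critical value $z'$. An error then occurs exactly when $\max(t_1,t_2)>z'$.

The error event is thus $\{\max(t_1,t_2)>z'\}\cup\{t_1>t_+\}$. The first event has probability $\alpha$. Since $t_2<t_+$, the part of the second event outside the first is $\{t_+<t_1\le z'\}$. This has positive probability because $z'>z$, and the stated formula follows.

For a nonsingular example, replace $Z$ by $(Z+\delta Z')/\sqrt{1+\delta^2}$, where $Z'$ is an independent standard normal vector, and let $\delta\downarrow0$. The statistics converge almost surely, and the critical values converge. In the limit the statistics are almost surely distinct from one another and from the critical values. By bounded convergence the FWER converges, so it exceeds $\alpha$ for small $\delta>0$. This proves Proposition 2. ∎

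### C.3 Several predictors

Give each predictor one true hypothesis, with independent uniform statistics $V_1,\dots,V_p$. Under $Q$, let all remaining statistics equal one further independent uniform variable. Under $P$, let the false statistics of predictor $i$ equal $(V_i+1-\alpha)/2$ if $V_i>1-\alpha$, and $V_i/2$ otherwise.

Each null statistic is the largest for its predictor, so it is held out. Every critical value used in the stepdown test is consequently $1-\alpha$. Predictor $i$ has a rejection, and its true hypothesis is rejected by implication, exactly when $V_i>1-\alpha$. This proves Proposition 3. ∎

## Appendix D. Justification of the capped test

We prove parts (a) and (c) of Theorem 2 for any number of predictors. Call a nonempty set of hypotheses *small* if it contains at most $d$ hypotheses of each predictor. Thus $\bar c(\Omega)$ is the maximum of $c(J)$ over small $J\subset\Omega$.

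### D.1 Error control

Assume $N\ne\emptyset$. Fix $N_0\subset N$ by taking $d$ true hypotheses from each predictor, or all of them if it has fewer than $d$.

Suppose a true hypothesis is reported for some predictor. Either all of that predictor's true hypotheses belong to $N_0$, or only $k-1$ of its hypotheses lie outside $N_0$ while at least $k$ are rejected. In both cases a member of $N_0$ is rejected.

Let $r_j$ be the first member of $N_0$ in the ordering. The stepdown test rejected it, and $N_0$ is a small subset of $\Omega_j$. Hence
$$\max_{m\in N_0}t_m=t_{r_j}>\bar c(\Omega_j)\ge c(N_0).$$
By (1), this event has probability at most $\alpha$. ∎

### D.2 Comparison with the other tests

Take one predictor. We have $\bar c\le c$, and $\bar c(\Omega_j)=c(\Omega_j)$ for $j\ge k$. The first fact gives $R^{\rm ord}\subset R^{\rm cap}$. The second shows that the capped and hold-out tests agree whenever the former passes its first $k$ steps.

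If all sets of size $d$ have the same critical value, then $\bar c(\Omega_j)$ equals that value for every $j\le k$. Passing step $k$ then implies passing all earlier steps, so the two tests are identical. ∎

### D.3 Maximality

For a small set $J$, define
$$W_J=\Big\{t:\ \max_{m\in J}t_m\le c(J),\ R(t)\cap J\ne\emptyset\Big\}.$$

We first show that $Q(W_J)=0$. Draw $t$ from $Q$, and let $V=\{\max_{m\in J}t_m>c(J)\}$. Continuity of the marginals gives $Q(V)=\alpha$. On $V$, replace every coordinate outside $J$ by a value exceeding all critical values and all coordinates in $J$. Outside $V$, change nothing. Then $Q$ is exact for the resulting law with $N=J$.

On $V$, the ordinary stepdown test rejects every hypothesis outside $J$, which gives at least $k-1$ rejections for each predictor. It then rejects a member of $J$. That member belongs to $R^{\rm ord}$, and hence to $R$. The procedure $R$ also makes an error on $W_J$, which is disjoint from $V$. Its FWER is therefore at least $\alpha+Q(W_J)$, which forces $Q(W_J)=0$.

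It remains to show that $R(t)\not\subset R^{\rm cap}(t)$ implies $t\in W_J$ for some small $J$. At such a $t$, the capped stepdown test stops with a nonempty remaining set $\Omega$ satisfying $\max_{m\in\Omega}t_m\le\bar c(\Omega)$. Choose a small $J\subset\Omega$ with $c(J)=\bar c(\Omega)$. By monotonicity, we may enlarge $J$ so that, for each predictor, it contains either $d$ members of $\Omega$ or all of them. Then $\max_{m\in J}t_m\le c(J)$.

Consider a predictor for which $R(t)$ contains a hypothesis outside $R^{\rm cap}(t)$. If $\Omega$ contains fewer than $d$ of that predictor's hypotheses, then at least $k$ were rejected and reported. The additional hypothesis therefore lies in $\Omega$, and hence in $J$. Otherwise $J$ contains $d$ of that predictor's hypotheses and $R(t)$ contains at least $k$. These two sets intersect because $d+k>M$.

In both cases $t\in W_J$. There are finitely many small sets, so $R(t)\subset R^{\rm cap}(t)$ for $Q$-almost every $t$. ∎
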